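# On the Limits of Characterizations for Language Generation: Perplexity Has No Angluin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalavasis, Mehrotra, and Velegkas [KMV24] characterize several notions of language generation with breadth by Angluin's tell-tale condition and a weakening of it. They also note that their lower bounds apply to metrics such as perplexity. We show that their characterizations cannot be extended to near-optimal perplexity, even approximately. For every $\varepsilon>0$, no Borel condition separates the collections on which some generator's perplexity comes within a factor $1+\varepsilon$ of optimal from those on which no generator achieves any finite factor. This holds for collections of regular languages. Moreover, there is a computable list of finite automata for which the factor $1+\varepsilon$ is achievable, yet no hyperarithmetical generator achieves a finite factor. Tell-tale characterizations return if the factor must be arbitrarily close to $1$ or the generator must be stable. Finally, unambiguous generation, which is characterized by Angluin's condition, has no Borel characterization once ties are allowed.

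## 1 Introduction

In the model of Kleinberg and Mullainathan [KM24], an adversary picks a target $K$ from a known countable collection $\mathcal L$ and lists its strings one at a time. The generator must eventually produce only valid new strings. This is possible for every countable collection, whereas identifying $K$ requires a restrictive condition due to Angluin [Gol67, Ang80].

Angluin's condition reappears when the generator must also cover the target. [KMV24] prove that it characterizes exact breadth and unambiguous generation, and that a weaker condition characterizes approximate breadth and exhaustive generation. Both conditions ask that each language have a finite *tell-tale* subset that rules out its troublesome sublanguages. Moreover, a single simple generator attains exact or approximate breadth whenever any generator can.

**Main Questions.** The lower bounds of [KMV24] concern abstract properties of generators. They imply, for instance, that one cannot in general make perplexity strictly better on the target than on every other language. This leaves open when perplexity on the target can be made close to the best possible.

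> **Question #1.** *Is there a tell-tale condition, or a simple universal generator, for near-optimal perplexity?*

[KMV24] also show that their weaker condition is necessary for every property that determines the target up to finitely many strings. For each such property that they study, one of their two conditions turns out to be exact.

> **Question #2.** *Can this general lower bound always be completed to a tell-tale characterization?*

### 1.1 Our Contributions and Technical Novelty

We answer both questions negatively. To do so we exclude every *Borel* condition. This class contains all statements built from the atoms "$x\in L_i$" by quantifying over strings, indices, rationals, and finite sets, with any number of alternations.

**Results for Question #1.**

**Informal Theorem 1.1** (see Theorems 3.1 and 3.2). *For every $\varepsilon>0$, any Borel condition that is necessary for perplexity within a factor $1+\varepsilon$ of optimal is satisfied by some collection of regular languages on which no finite factor is achievable. When the factor $1+\varepsilon$ is achievable, it can still happen that no algorithm achieves a finite factor, even with iterated halting oracles.*

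The gap persists for i.i.d. examples (Theorem 4.1). Two of its hypotheses cannot be removed.

**Informal Theorem 1.2** (see Theorems 3.3 and 3.4). *Achieving every factor above $1$ has a tell-tale characterization. So does achieving a finite factor with a stable generator.*

*Technical Novelty.* Serving several nested languages with one model costs a channel capacity. Our main tool is an amplification lemma (Lemma 5.5). It builds chains of arbitrarily large capacity in which all subchains from a prescribed well-founded family have arbitrarily small capacity.

**Results for Question #2.**

**Informal Theorem 1.3** (see Theorem 3.5). *If the strict inequality defining unambiguous generation is made non-strict, while the error must remain finite, then no Borel condition characterizes the resulting notion.*

### 1.2 Related Work

**Characterizations.** Breadth was studied in [KMV25, CP25], and [CP25] obtained characterizations concurrently with [KMV24]. Later work characterizes list identification by nested tell-tales [CPT25] and stable generation by finite witnesses [MPVZ26]. Hallucination rates, precision, and recall are studied in [PWZ26, SBC26].

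The closest work is that of Kleinberg and Wei [KW26]. They characterize optimal Banach density through scores on descending chains and well-founded obstruction trees. Li, Han, Jiang, and Gao [LHJG26] characterize generation from arbitrary families through a global assignment of witnesses. Both criteria quantify over infinite objects, and our results do not exclude criteria of that kind. We prove that for perplexity such quantification is unavoidable.

**Barriers.** [LHJG26] rule out local dimensions for ordinary generation, using uncountable families. Our collections are countable and consist of regular languages. Beros [Ber14] determines the complexity of the classical identification criteria, which all lie in the arithmetical hierarchy.

**Sources of the Techniques.** Locking sequences are due to Blum and Blum [BB75], and the link between minimax log-loss and capacity is classical [Gal68]. Our reduction is inspired by Kurka's use of Tsirelson-type spaces to prove that embeddability into $c_0$ is not Borel [Kur16]. There too, one infinite set keeps a quantity bounded, and its absence makes the quantity unbounded. Lemma 5.5 is an entropy analogue of Pták's lemma [Ptá59], and its nested blocks resemble the repeated averages of [AMT98].

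## 2 Preliminaries

**Notation.** Let $\Sigma=\{0,1\}$ and $\mathbb N=\{1,2,\dots\}$. Logarithms are in base $2$, and $\max\emptyset=0$. For $L\subseteq\Sigma^*$ put $L[m]=L\cap\Sigma^m$. We consider languages with $L[m]\ne\emptyset$ for all $m\ge1$, and write $P_{L,m}$ for the uniform distribution on $L[m]$. A collection is a sequence $\mathcal L=(L_1,L_2,\dots)$, possibly with repetitions. For finite $F\subseteq L$, put
$$\mathcal L(F,L)=\{L'\in\mathcal L: F\subseteq L'\subseteq L\}.$$

**Generation in the Limit.** A generator $\mathcal G$ maps finite sequences of strings to outputs. A property specifies which outputs are *correct* for each language. The generator achieves the property on $\mathcal L$ if, for every $K\in\mathcal L$ and every enumeration of $K$ (repetitions allowed), all but finitely many of its outputs are correct for $K$. It is *stable* if its output is eventually constant on each such enumeration.

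**Perplexity.** [KMV24] do not fix a definition of perplexity, so we supply one. A *model* is a sequence $q=(q_m)_{m\geq 1}$, where $q_m$ is a distribution on $\Sigma^m$.

**Definition 2.1** (Excess Log-Perplexity). The *excess* of $q$ on $L$ is
$$\operatorname{exc}(L,q)=\limsup_{M\to\infty}\frac1M\sum_{m=1}^M \mathrm{KL}(P_{L,m}\,\|\,q_m).$$
A generator that outputs models *achieves excess $c$* if it achieves the property $\operatorname{exc}(K,q)\le c$.

Consider a test corpus with one uniformly random string of $L$ of each length up to $M$. The average above is the expected per-string log-perplexity of $q$ minus the smallest possible value. Thus excess $c$ means perplexity within a factor $2^c$ of optimal.

Excess controls both breadth and hallucination. If it is at most $c$, every nonempty string of $L$ has positive probability. Since $\mathrm{KL}(P_{L,m}\|q_m)\ge-\log q_m(L)$, the long-run average probability of a valid string is also at least $2^{-c}$.

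The mixture $q_m=\sum_i2^{-i}P_{L_i,m}$ uses no data and has excess at most $i$ on $L_i$. The problem would therefore be trivial with per-token normalization, or with a bound depending on the target.

**Borel Conditions.** A *condition* is a set of collections, viewed in the product space $(2^{\Sigma^*})^{\mathbb N}$. Angluin's condition says that each $L\in\mathcal L$ has a finite $F\subseteq L$ with $\mathcal L(F,L)=\{L\}$. The weak Angluin's condition asks only that $L\setminus L'$ be finite for all $L'\in\mathcal L(F,L)$. Both are Borel, as are the nested conditions of [CPT25].

**Trees.** A *tree* is a nonempty prefix-closed set of finite sequences over $\mathbb N$. A *branch* is an infinite sequence whose prefixes all lie in the tree. We use two classical facts.

- **Fact A** [Kec95, Theorem 27.1]. The set of trees with a branch is complete analytic, and hence not Borel.
- **Fact B** (Kleene; see [Rog67, Chapter 16]). Some computable tree has a branch but no hyperarithmetical branch.

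A set is hyperarithmetical if it is computable from the halting problem iterated along a computable ordinal. Any set arithmetical in such a set is again hyperarithmetical. We encode a generator by the set of triples $(\sigma,x,r)$ such that $r$ is rational and $r<\mathcal G(\sigma)_{|x|}(x)$.

## 3 Overview of Results and Techniques

### 3.1 Results on Perplexity

**Theorem 3.1** (Gap Theorem). *For every rational $\varepsilon>0$ there is a continuous map $T\mapsto\mathcal L_T$ from trees to collections of regular languages such that:*

1. *If $T$ has a branch, some generator achieves excess $\varepsilon$ on $\mathcal L_T$.*
2. *If $T$ has no branch, no generator achieves excess $C$ on $\mathcal L_T$ for any $C<\infty$.*

*Consequently, no Borel condition holds for all collections of regular languages that admit excess $\varepsilon$ and fails for all those that admit no finite excess.*

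On a computable list of automata, the subset-oracle generator analyzed in [KMV24] is an ordinary algorithm. It attains exact or approximate breadth whenever that is possible. Perplexity admits nothing comparable.

**Theorem 3.2** (No Effective Generator). *For every rational $\varepsilon>0$ there is a computable sequence of finite automata whose collection admits excess $\varepsilon$, but on which no hyperarithmetical generator achieves any finite excess.*

The next two theorems delimit the gap. For $L'\subseteq L$, let
$$\operatorname{miss}(L,L')=\limsup_{M\to\infty}\frac1M\sum_{m=1}^M\Big(1-\frac{|L'[m]|}{|L[m]|}\Big).$$

**Theorem 3.3** (Arbitrarily Small Excess). *A collection $\mathcal L$ admits excess $\varepsilon$ for every $\varepsilon>0$ if and only if the following Borel condition holds. For every $L\in\mathcal L$ and $\eta>0$ there is a finite $F\subseteq L$ with $\operatorname{miss}(L,L')\le\eta$ for all $L'\in\mathcal L(F,L)$.*

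Call a finite family of languages *$(c,N)$-fittable* if one model $q$ satisfies $\sum_{m\le M}\mathrm{KL}(P_{L,m}\|q_m)\le cM+N$ for all $M$ and all $L$ in the family.

**Theorem 3.4** (Stable Generators). *Some stable generator achieves a finite excess on $\mathcal L$ if and only if the following Borel condition holds. There is $c\in\mathbb N$ such that each $L\in\mathcal L$ has a finite $F\subseteq L$ for which every finite subfamily of $\mathcal L(F,L)$ is $(c,N)$-fittable for some $N\in\mathbb N$.*

### 3.2 Results on Unambiguous Generation with Ties

Here outputs are sets $G\subseteq\Sigma^*$, which may include observed strings. Unambiguous generation requires $|G\triangle K|<|G\triangle L|$ for all $L\ne K$ in $\mathcal L$. We call $G$ a *best fit* for $K$ if
$$|G\triangle K|<\infty\qquad\text{and}\qquad |G\triangle K|\le|G\triangle L|\quad\text{for all }L\in\mathcal L.$$
Two languages with a common best fit differ in finitely many strings. By [KMV24], the weak Angluin's condition is therefore necessary for best-fit generation, and Angluin's condition is sufficient.

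**Theorem 3.5** (Ties). *No Borel condition characterizes best-fit generation, even among collections of cofinite languages.*

### 3.3 Technical Overview

The diagonalization in [KMV24] plays two nested languages against each other. For perplexity, an equal mixture serves two languages at a cost of one bit, so we need chains of unbounded length.

*Idea 1: Steps that choose a number.* Each step down our chains is labeled by an integer $n$ and removes only strings longer than $n$. By waiting, a generator can exclude any finite set of labels for the step just below the target. Given a branch of $T$, it therefore needs to serve only subchains whose labels dominate a node of $T$. We keep only the chains in which all such subchains are cheap.

*Challenge: Keeping an expensive chain.* If $T$ has no branch, we must show that arbitrarily expensive chains survive, however fast their labels are required to grow. No single step can supply the cost, since adding one language raises it by at most one bit.

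*Idea 2: Nested blocks.* We replace each language of a chain by a block of languages of cost about $\gamma$. This adds $\gamma$ to the cost of the whole chain. A dominating subchain, however, pays substantially only inside the first block it meets. If its input distribution gives that block weight $p$, it pays about $p\gamma$ there and only a $1-p$ fraction of its previous cost bound. That bound barely grows, so we can repeat.

## 4 Implication for the Statistical Setting

Following [KMV25], a distribution is *valid* if its support is a language of the collection. The generator now receives $n$ i.i.d. examples and may be randomized.

**Theorem 4.1.** *If $T$ has a branch, some generator has $\Pr[\operatorname{exc}>\varepsilon]\le e^{-\Omega(n)}$ under every valid distribution for $\mathcal L_T$, with constants depending on the distribution. If $T$ has no branch, then for every generator and every $C<\infty$ there is a valid distribution under which $\Pr[\operatorname{exc}>C]$ does not tend to $0$.*

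*Proof.* We use the proof of Theorem 3.1 in Section 5.4. For large $n$, the generator constructed there is correct once the sample contains a fixed finite subset of the target. This fails with exponentially small probability.

For the second claim, suppose that the error probability of $\mathcal G$ tends to $0$ under every valid distribution. Given a prefix $x_1,\dots,x_n$ of an enumeration, draw independent indices $i_1,\dots,i_n$ with $\Pr[i_j=i]=2^{-i}$. If all are at most $n$, output $\mathcal G(x_{i_1},\dots,x_{i_n})$, and otherwise output any model.

The error probability of this procedure exceeds that of $\mathcal G$ under the valid distribution $\sum_i2^{-i}\delta_{x_i}$ by at most $n2^{-n}$. It thus tends to $0$ on every enumeration, which Section 5.4 rules out. ∎

## 5 Proofs of Lower Bounds

### 5.1 Tracking and Locking

A *history* is a finite strictly increasing sequence $s=(s_1,\dots,s_k)$ over $\mathbb N$. Its *positions* are $0,\dots,k$. We write $s|a$ for its prefix of length $a$, $\sqsubseteq$ for the prefix order, and juxtaposition for concatenation. Given a function $\lambda$ from finite sequences to $\mathbb N$, the history $s$ is *$\lambda$-fast* if $s_{a+1}>\lambda(s|a)$ for all $a<k$.

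A *marked system* consists of a nonempty prefix-closed set $\mathcal H$ of histories, languages $L_s$ for $s\in\mathcal H$, and strings $w_t$ for nonempty $t\in\mathcal H$, such that:

- **(M1)** If $sn\in\mathcal H$, then $L_{sn}\subseteq L_s$, and the two languages agree on strings of length at most $n$.
- **(M2)** $w_t\notin L_s$ if and only if $t\sqsubseteq s$.

For an infinite sequence $f$ over $\mathbb N$ and a history $v$, put
$$A_f(v)=\{a<|v|: v_{a+1}\ge\max(f_1,\dots,f_{a+1})\}\cup\{|v|\}.$$

**Lemma 5.1** (Tracking). *Every marked system has a map $\sigma\mapsto v(\sigma)\in\mathcal H$ with the following property. For every $f$ and $u\in\mathcal H$ there is a finite $W\subseteq L_u$ such that*
$$u\sqsubseteq v(\sigma)\qquad\text{and}\qquad |u|\in A_f(v(\sigma))$$
*whenever $\sigma$ is a sequence from $L_u$ that contains $W$ and has length at least $\max u$.*

*Proof.* Start with $v=\emptyset$. While some $n\le|\sigma|$ has $vn\in\mathcal H$ and $w_{vn}$ absent from $\sigma$, append the least such $n$. The process stops because histories are strictly increasing.

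Let $N=\max(\max u,f_1,\dots,f_{|u|+1})$. Let $W$ consist of the markers $w_t$ with $t=(u|a)n\in\mathcal H$, where $a\le|u|$, $n\le N$, and $t\not\sqsubseteq u$. By (M2), $W\subseteq L_u$, and no marker of a prefix of $u$ occurs in $\sigma$. Hence the process moves from $u|a$ to $u|(a+1)$ for each $a<|u|$. At $u$, it stops or appends a number larger than $N$. ∎

**Lemma 5.2** (Locking). *Fix a marked system and a property. Suppose a possibly randomized generator is correct with probability tending to $1$ on every enumeration of every $L_s$. Then there is $\lambda$ such that, for every $\lambda$-fast $s\in\mathcal H$, a single output is correct for all $L_{s|a}$ with $0\le a\le|s|$.*

*Proof.* Call a sequence from $L_s$ *$s$-locking* if, on it and on each of its extensions by strings of $L_s$, the output is incorrect for $L_s$ with probability at most $2^{-|s|-2}$.

Every sequence from $L_s$ has an $s$-locking extension. Otherwise, we could alternately append the next string of $L_s$ and pass to an extension with error probability above $2^{-|s|-2}$. This would give an enumeration contradicting the hypothesis.

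We define sequences $\sigma_s$ and values $\lambda(s)$ recursively. Let $\sigma_\emptyset$ be the first $\emptyset$-locking sequence. Given $\sigma_s$, let $\lambda(s)$ be one more than the largest length of a string in it. If $n>\lambda(s)$ and $sn\in\mathcal H$, then $\sigma_s$ is a sequence from $L_{sn}$ by (M1), and we let $\sigma_{sn}$ be its first $sn$-locking extension. Set $\lambda=1$ elsewhere.

For a $\lambda$-fast $s\in\mathcal H$, the sequence $\sigma_s$ extends each $\sigma_{s|a}$ within $L_{s|a}$. The output on $\sigma_s$ therefore fails for some $L_{s|a}$ with probability at most $\sum_{a\ge0}2^{-a-2}<1$. ∎

### 5.2 Regular Languages and Capacity

A *periodic set* is a nonempty union of residue classes of $\mathbb N$ with a common modulus, and $\mu$ denotes its density. Fix a computable list $E(1),E(2),\dots$ in which every periodic set occurs infinitely often. For a history $s$, a position $a$, and a random position $X$, define
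$$h^s_a(m)=|\{i\le a:m\in E(s_i)\}|,\qquad I_s(X)=\operatorname{avg}_m H\big(h^s_X(m)\big).$$
Here $H$ is entropy, and the average is over a common period.

For a nonempty set $A$ of positions, let $\operatorname{cap}_s(A)$ be the maximum of $I_s(X)$ over $X$ supported in $A$. Write $\operatorname{cap}(s)$ when $A$ is the set of all positions. The number $\operatorname{cap}_s(A)$ is the capacity of the finite channel that sends $a\in A$ to $(m,h_a^s(m))$, with $m$ uniform in a period. It is a computable real, uniformly in $s$ and $A$.

**Lemma 5.3.** *For every history $sn$, we have $\operatorname{cap}(sn)\le\operatorname{cap}(s)+\mu(E(n))$.*

*Proof.* Given $X$, let $X'=\min(X,|s|)$. For $m\notin E(n)$ we have $h_X^{sn}(m)=h^s_{X'}(m)$. For $m\in E(n)$ the two differ by the indicator of $X=|s|+1$, which has entropy at most $1$. ∎

Let $V_h$ be the set of strings $x_0x_1\cdots x_{m-1}$ in which $x_i=0$ whenever $2^h\nmid i$. These languages are regular and decreasing in $h$, and $|V_h[m]|=2^{\lceil m/2^h\rceil}$. Fix a computable injection $\ell$ from nonempty histories to $\mathbb N$ with $\ell(t)>\max t$, and put $w_t=0^{\ell(t)}$. Define
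$$d_s(m)=|\{i\le |s|:m\in E(s_i),\ m>s_i\}|,$$
$$L_s=\{x:x\in V_{d_s(|x|)}\}\setminus\{w_t:\emptyset\ne t\sqsubseteq s\}.$$

The function $d_s$ is bounded and eventually periodic, so $L_s$ is regular. An automaton for it is computable from $s$. The language contains $10^{m-1}$ for every $m\ge1$. Property (M1) is immediate, and (M2) holds because every $V_h$ contains all markers. For all sufficiently large $m$ and every position $a$,
$$L_{s|a}[m]=V_{h_a^s(m)}[m].\tag{1}$$

**Lemma 5.4** (Excess Equals Capacity). *For every history $s$ and nonempty set $A$ of positions,*
$$\min_q\max_{a\in A}\operatorname{exc}(L_{s|a},q)=\operatorname{cap}_s(A).$$

*Proof.* Write $P_{a,m}$ for $P_{L_{s|a},m}$ and $h_a$ for $h^s_a$. Let $X$ attain the capacity, and let $\pi$ be its law.

*Upper bound.* For a finite channel, the divergence from the output law of any input to the capacity-achieving output law is at most the capacity [Gal68, Theorem 4.5.1]. For our channel this says
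$$\operatorname{avg}_m\log\frac1{\pi\{b:h_b(m)=h_a(m)\}}\le\operatorname{cap}_s(A)\qquad\text{for all }a\in A.$$
Put $q_m=\sum_b\pi(b)P_{b,m}$ for the large $m$ covered by (1), and let $q_m$ be uniform on $\Sigma^m$ otherwise. For large $m$,
$$q_m\ge\pi\{b:h_b(m)=h_a(m)\}\,P_{a,m}$$
pointwise. The upper bound follows.

*Lower bound.* Given $X$, draw $Y_m$ from $P_{X,m}$. Every model $q$ satisfies
$$\sum_a\pi(a)\,\mathrm{KL}(P_{a,m}\|q_m)\ge I(X;Y_m)\ge H(h_X(m))-H(h_X(m)\mid Y_m).$$
Estimate $h_X(m)$ by the largest $h\le|s|$ with $Y_m\in V_h$. By (1), for large $m$ this errs with probability at most $2^{1-m/2^{|s|}}$. Fano's inequality then gives $H(h_X(m)\mid Y_m)\to0$. Averaging over $m$ and using subadditivity of $\limsup$ yields $\sum_a\pi(a)\operatorname{exc}(L_{s|a},q)\ge I_s(X)$. ∎

**The Collection $\mathcal L_T$.** A set of positions $A=\{a_0<\dots<a_r\}$ is *$T$-admissible* for $s$ if there is a node $(t_1,\dots,t_r)\in T$ with
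$$t_i\le s_{a_{i-1}+1}\qquad(1\le i\le r).\tag{2}$$
In particular, singletons are admissible. Call $s$ *legal* if $\mu(\bigcup_iE(s_i))\le\varepsilon$ and $\operatorname{cap}_s(A)<\varepsilon$ for every $T$-admissible $A$.

The empty history is legal. Both admissibility and capacity of $A$ depend only on $s|\max A$, so prefixes of legal histories are legal. The legal histories thus form a marked system.

Fix a listing $s^1,s^2,\dots$ of all histories. The $i$-th language of $\mathcal L_T$ is $L_{s^i}$ if $s^i$ is legal, and $L_\emptyset$ otherwise. Legality of $s$ depends on the membership in $T$ of only finitely many sequences, so $T\mapsto\mathcal L_T$ is continuous.

### 5.3 The Amplification Lemma

**Lemma 5.5** (Amplification). *For every tree $T$ and function $\lambda$, at least one of the following holds:*

- *There are $\lambda$-fast legal histories of arbitrarily large capacity.*
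- *$T$ has a branch that is arithmetical in $(T,\lambda)$.*

*Proof.* Let $Z$ be an oracle encoding $T$ and $\lambda$. The references to computability below are needed only for Theorem 3.2.

For a $Z$-computable tree $U$ and rationals $c>0$ and $C\ge0$, let $\mathsf S(U,c,C)$ be the following statement:

> For every total $Z$-computable $\kappa$ and every periodic set $R$, there is a $\kappa$-fast history $s$ such that $E(s_i)\subseteq R$ for all $i$, $\operatorname{cap}(s)\ge C$, and $\operatorname{cap}_s(A)<c$ for all $U$-admissible $A$.

Say that $U$ *amplifies* if this holds for all $c$ and $C$. If $T$ amplifies, the first alternative follows by taking $\kappa=\lambda$, $c=\varepsilon$, and $\mu(R)\le\varepsilon$.

The one-node tree $\{\emptyset\}$ amplifies. Its admissible sets are singletons, which have capacity $0$, while a fast history of length $k$ with every $E(s_i)=R$ has capacity $\mu(R)\log(k+1)$.

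For $N\in\mathbb N$ define the tree
$$\partial_NU=\{\emptyset\}\cup\{v: nv\in U\text{ for some }n\le N\}.$$

**Claim.** *Suppose that $\partial_NU$ amplifies for every $N$. For rationals $c\ge\gamma>0$ and $\delta>0$,*
$$\mathsf S(U,c,C)\ \Longrightarrow\ \mathsf S(U,\,c+3\delta,\,C+\gamma).$$

**Proof of the Claim.** Fix $\kappa$ and $R$. Choose a residue class of density less than $\delta$ inside $R$. Halving it repeatedly gives a computable sequence of disjoint periodic sets $R_*,R_0,R_1,\ldots\subseteq R$ whose densities sum to less than $\delta$.

*Step 1: Blocks.* For every finite sequence $z$, every $j\ge0$, and every $N\ge1$, there is a history $b$ such that:

- **(B1)** $b$ is fast for the function $b'\mapsto\max(\kappa(zb'),\max z)$, and $E(b_i)\subseteq R_j$ for all $i$.
- **(B2)** $\gamma<\operatorname{cap}(b)<\gamma+\delta$.
- **(B3)** $\operatorname{cap}_b(A)<\delta$ for every $\partial_NU$-admissible $A$.

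Indeed, since $\partial_NU$ amplifies, some history satisfies (B1) and (B3) and has capacity at least $2\gamma$. By Lemma 5.3, its shortest prefix of capacity above $\gamma$ satisfies all three conditions. The inequalities are strict, so a $Z$-computable search finds such a history. Call the result $b(z,j,N)$.

*Step 2: Substitution.* Define $Z$-computable functions on finite sequences by
$$\Phi(\emptyset)=b(\emptyset,0,1),\qquad \Phi(yn)=\Phi(y)\;n\;b\big(\Phi(y)n,\,|y|+1,\,n\big),$$
$$\kappa'(y)=\max\big(\kappa(\Phi(y)),\max\Phi(y)\big).$$
Apply $\mathsf S(U,c,C)$ to $\kappa'$ and $R_*$, obtaining $y=(y_1,\dots,y_k)$. Write
$$s=\Phi(y)=b^0\,y_1\,b^1\cdots y_k\,b^k.$$
By (B1) and the choice of $\kappa'$, this is a $\kappa$-fast history whose sets $E(s_i)$ all lie in $R$.

Let $e_0=0$, and for $j\ge1$ let $e_j$ be the index of $y_j$ in $s$. The intervals $B_j=\{e_j,\dots,e_j+|b^j|\}$ partition the positions of $s$. Since $s$ is increasing,
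$$s_{a+1}\le y_{j+1}\qquad\text{whenever }j<k\text{ and }a\in B_0\cup\dots\cup B_j.\tag{3}$$

*Step 3: Decomposing the entropy.* Let $X$ be a random position of $s$. Let $J$ be the index of its block, let $p_j=\Pr[J=j]$, and let $X_j$ have the law of $X-e_j$ given $J=j$. Terms of probability zero are omitted. Consider three kinds of lengths $m$.

- For $m\in R_*$, we have $h_X^s(m)=h_J^y(m)$.
- For $m\in R_j$, the value $h_X^s(m)$ is constant on each of the events $J<j$ and $J>j$. Given $J=j$, it is distributed as $h^{b^j}_{X_j}(m)$.
- For all other $m$, we have $h_X^s(m)=0$.

Conditioning on a three-valued variable lowers entropy by between $0$ and $\log3<2$. Hence
$$0\le I_s(X)-I_y(J)-\sum_jp_jI_{b^j}(X_j)\le2\sum_j\mu(R_j).\tag{4}$$
Choosing capacity-achieving laws for $J$ and for each $X_j$ gives $\operatorname{cap}(s)\ge C+\gamma$.

*Step 4: Decomposing admissible sets.* Let $A=\{a_0<\dots<a_r\}$ be $U$-admissible for $s$, with witness $t$. Let $A'=\{j_0<\dots<j_{r'}\}$ be the set of indices of the blocks that $A$ meets, so $r'\le r$.

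First, $A'$ is $U$-admissible for $y$. For $1\le i\le r'$, the position $a_{i-1}$ lies in a block of index at most $j_{i-1}<k$. By (2) and (3), $t_i\le y_{j_{i-1}+1}$. Thus $(t_1,\dots,t_{r'})$ is a witness, and $\operatorname{cap}_y(A')<c$.

Second, let $j\in A'$ with $j>j_0$. We show that $(A\cap B_j)-e_j$ is $\partial_{y_j}U$-admissible for $b^j$. Write $A\cap B_j=\{a_g,\dots,a_{g+d}\}$, where $g\ge1$. By (2) and (3), $t_1\le y_{j_0+1}\le y_j$, so $(t_2,\dots,t_{d+1})\in\partial_{y_j}U$. For $1\le i\le d$,
$$t_{i+1}\le s_{a_i+1}\le s_{a_{g+i-1}+1}=b^j_{\,a_{g+i-1}-e_j+1},$$
as required. By (B3), this set has capacity below $\delta$.

*Step 5: Admissible sets stay cheap.* Let $X$ be supported in $A$, and put $p=p_{j_0}$. Step 4 and (B2) give
$$\sum_jp_jI_{b^j}(X_j)\le p(\gamma+\delta)+(1-p)\delta=p\gamma+\delta.$$

To bound $I_y(J)$, condition on whether $J=j_0$. This costs at most one bit for $m\in R_*$ and nothing elsewhere. Given $J=j_0$ the entropy is zero, and given $J\ne j_0$ the law of $J$ is supported in $A'$. Therefore
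$$I_y(J)\le\mu(R_*)+(1-p)c.$$
Combining these bounds with (4) and $\gamma\le c$,
$$I_s(X)\le(1-p)c+p\gamma+\delta+\mu(R_*)+2\sum_j\mu(R_j)<c+3\delta.$$
This proves the Claim.

**Completing the Proof.** Suppose that every $\partial_NU$ amplifies. The empty history shows $\mathsf S(U,\gamma,0)$. Applying the Claim $k$ times with $\delta=\gamma/(3k)$ gives $\mathsf S(U,2\gamma,k\gamma)$. Since $\gamma$ and $k$ are arbitrary, $U$ amplifies.

Now suppose that $T_0=T$ does not amplify. By the previous paragraph, we may define $N_i$ recursively as the least integer for which $T_i=\partial_{N_i}T_{i-1}$ does not amplify. The iterated trees are uniformly $Z$-computable from their integer parameters, and amplification is an arithmetical property relative to $Z$. Hence the sequence $(N_i)$ is arithmetical in $Z$.

No $T_i$ equals $\{\emptyset\}$. Unwinding the definition of $\partial$, for every $i$ the tree $T$ has a node $(t_1,\dots,t_i)$ with $t_j\le N_j$ for all $j\le i$. These nodes form an infinite, finitely branching subtree of $T$. By König's lemma it has a branch, and its leftmost branch is arithmetical in $Z$. ∎

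### 5.4 Lower Bounds for Perplexity (Proofs of Theorems 3.1 and 3.2)

*Proof of Theorem 3.1.* Suppose that $f$ is a branch of $T$. For every history $v$, the set $A_f(v)=\{a_0<\dots<a_r\}$ is $T$-admissible. Indeed, for $1\le i\le r$ we have $i-1\le a_{i-1}<|v|$, and so $v_{a_{i-1}+1}\ge f_i$.

On input $\sigma$, the generator takes the legal history $v=v(\sigma)$ from Lemma 5.1. It outputs the optimal model for $A_f(v)$ from Lemma 5.4. Since $v$ is legal, this model has excess below $\varepsilon$ on $L_{v|a}$ for every $a\in A_f(v)$. By Lemma 5.1, the target is one of these languages once the input is long enough and contains a fixed finite set. This proves part 1.

For part 2, suppose that a generator achieves excess $C$. We may allow it to be randomized, with success probability tending to $1$. Lemmas 5.2 and 5.4 give a function $\lambda$ such that every $\lambda$-fast legal history has capacity at most $C$. By Lemma 5.5, $T$ has a branch.

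Finally, the preimage of a separating Borel condition under $T\mapsto\mathcal L_T$ would be the set of trees with a branch. That set would then be Borel, contradicting Fact A. ∎

*Proof of Theorem 3.2.* Take $T$ from Fact B. Since $T$ is computable, the legal histories are computably enumerable. Hence a computable sequence of automata lists the languages of $\mathcal L_T$. By Theorem 3.1, excess $\varepsilon$ is achievable.

Let $\mathcal G$ achieve excess $C\in\mathbb N$. The relation $\operatorname{exc}(L_s,\mathcal G(\sigma))\le C$ is arithmetical in $\mathcal G$. So are the locking relation and the function $\lambda$ constructed in Lemma 5.2. As above, Lemma 5.5 gives a branch of $T$ arithmetical in $\mathcal G$. Therefore $\mathcal G$ is not hyperarithmetical. ∎

**Remark 5.6.** Every language in $\mathcal L_T$ contains all of $\Sigma^m$ for a set of lengths of density at least $1-\varepsilon$. The generator that always outputs the uniform model is therefore stable, misses nothing, and hallucinates with average probability at most $\varepsilon$. Even these guarantees do not imply that some generator has bounded excess.

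### 5.5 Lower Bound with Ties (Proof of Theorem 3.5)

*Proof.* Choose the following pairwise disjoint objects among the strings $0^m$, $m\ge1$:

- a string $o$;
- for each nonempty history $t$, a set $D_t$ of two strings longer than $\max t$;
- for each history $s$ with $|s|\ge3$ and each *transversal* $\tau$ of $s$, a set $Q_\tau$ of $|s|-2$ strings.

Here a transversal of $s$ consists of one string from each $D_t$ with $\emptyset\ne t\sqsubseteq s$. In this proof, put
$$L_s=\Sigma^*\setminus\Big(\{o\}\cup\bigcup_{\emptyset\ne t\sqsubseteq s}D_t\Big),\qquad K_\tau=\Sigma^*\setminus(\tau\cup Q_\tau).$$
The languages $L_s$, over all histories, form a marked system with any choice of $w_t\in D_t$.

Given a tree $T$, call $s$ *alive* if some $t\in T$ of the same length has $t_i\le s_i$ for all $i$, and *dead* otherwise. Prefixes of alive histories are alive. Let $\mathcal M_T$ consist of all $L_s$, together with the *blockers* $K_\tau$ for transversals of dead histories of length at least $3$. Listing $L_\emptyset$ in place of each unused $K_\tau$ makes $T\mapsto\mathcal M_T$ continuous. By Fact A, it suffices to show that $\mathcal M_T$ admits best-fit generation exactly when $T$ has a branch.

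For $G=\Sigma^*\setminus O$ with $O$ finite, let $\Delta(L)=|G\triangle L|-|G\triangle L_\emptyset|$. Direct counting gives
$$\Delta(L_s)=\sum_{\emptyset\ne t\sqsubseteq s}\big(2-2|O\cap D_t|\big),\qquad \Delta(K_\tau)\le2|\tau\setminus O|-1.\tag{5}$$
The second relation is an equality if $o\in O$ and $O\cap Q_\tau=\emptyset$.

**Case A ($T$ has no branch).** Suppose a best-fit generator exists, and take $\lambda$ from Lemma 5.2. Choose an infinite increasing sequence whose prefixes are all $\lambda$-fast. If they were all alive, König's lemma would give a branch. So some prefix $s$ with $|s|\ge3$ is dead.

Let $G$ be a common best fit for all $L_{s|a}$. It is cofinite and equidistant from these languages. By (5), its complement $O$ contains a transversal $\tau$ of $s$. Then $\Delta(K_\tau)<0$, so $G$ is not a best fit for $L_\emptyset$, a contradiction.

**Case B ($T$ has a branch $f$).** If $o$ has been observed, output the first blocker consistent with the sample. Every blocker contains $o$, and the sets $Q_\tau$ ensure that no blocker contains another. This rule therefore identifies every blocker in the limit.

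Otherwise, let $v=v(\sigma)$ and $A=A_f(v)$. By Lemma 5.1, it suffices to output a common best fit for the languages $L_{v|i}$ with $i\in A$. We output the complement of a set $O$ consisting of $o$ and $n_i$ strings from each $D_{v|i}$, for $1\le i\le|v|$. By (5), $\Delta(L_s)$ is at least its value at the longest common prefix of $s$ and $v$. We therefore need only compare prefixes of $v$ and blockers.

- *All positions belong to $A$.* Take every $n_i=1$. All prefixes have $\Delta=0$. Any transversal inside $O$ belongs to a prefix of $v$, which is alive, so all blockers have $\Delta\ge1$.
- *Position $0$ is missing from $A$.* Take $n_1=2$ and all other $n_i=1$. All nonempty prefixes have $\Delta=-2$, and all blockers have $\Delta\ge-1$.
- *The least missing position is $a\ge1$.* Then $a<|v|$. Take $n_a=0$, $n_{a+1}=2$, and all other $n_i=1$. The prefix $v|a$ has $\Delta=2$, and the other prefixes have $\Delta=0$. Any transversal inside $O$ belongs to a prefix of the alive history $v|(a-1)$, so all blockers have $\Delta\ge1$.

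In each case the languages $L_{v|i}$ with $i\in A$ minimize $\Delta$. ∎

## 6 Proofs of Upper Bounds

### 6.1 Arbitrarily Small Excess (Proof of Theorem 3.3)

*Necessity.* Let a generator achieve excess $\eta^2/4$. As in Lemma 5.2, there is a sequence $\sigma$ from $L$ all of whose extensions within $L$ yield a correct output for $L$. Let $F$ be the set of strings in $\sigma$.

For $L'\in\mathcal L(F,L)$, extend $\sigma$ to an enumeration of $L'$. A late output $q$ has excess at most $\eta^2/4$ on both languages. Pinsker's inequality gives
$$1-\frac{|L'[m]|}{|L[m]|}=d_{\rm TV}(P_{L,m},P_{L',m})\le\sqrt{\mathrm{KL}(P_{L,m}\|q_m)}+\sqrt{\mathrm{KL}(P_{L',m}\|q_m)}.$$
Averaging and applying Jensen's inequality yields $\operatorname{miss}(L,L')\le\eta$.

*Sufficiency.* We combine the critical languages of [KM24] with normalized maximum likelihood [Sht87]. Let $F_i$ be a tell-tale for $L_i$ with $\eta=\varepsilon2^{-i-1}$, and let $S_n$ be the set of the first $n$ examples. Call $i\le n$ *active* if $F_i\subseteq S_n\subseteq L_i$. Call it *critical* if, in addition, $L_i\subseteq L_j$ for all active $j<i$. Any fixed index of the target is eventually critical, because each earlier language not containing the target eventually becomes inactive.

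Let $i_1<\dots<i_k$ be the critical indices. If there are none, output any model. Otherwise, output $q_m(x)=\max_jP_{L_{i_j},m}(x)/\nu_m$, where $\nu_m$ is the normalizing constant. The languages are nested, so
$$\nu_m=1+\sum_{j<k}\Big(1-\frac{|L_{i_{j+1}}[m]|}{|L_{i_j}[m]|}\Big).$$
At length $m$, each critical language has divergence at most $\log\nu_m\le2(\nu_m-1)$. Since $L_{i_{j+1}}\in\mathcal L(F_{i_j},L_{i_j})$ for all $j<k$, each has excess at most $2\sum_i\varepsilon2^{-i-1}=\varepsilon$.

The condition is Borel because $\operatorname{miss}$ is a Borel function and rational $\eta$ suffice. ∎

### 6.2 Stable Generators (Proof of Theorem 3.4)

*The condition is Borel.* The space of models is compact, and divergence is lower semicontinuous. For a fixed finite set of indices, being $(c,N)$-fittable is thus the projection of a closed set along a compact factor, and so it is closed. The remaining quantifiers range over countable sets.

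*Necessity.* Let a stable generator achieve excess $c\in\mathbb N$. Each $L\in\mathcal L$ has a sequence $\sigma$ all of whose extensions within $L$ yield the same model $q$. Otherwise, some enumeration of $L$ would force infinitely many changes.

Let $F$ be the set of strings in $\sigma$. Every $L'\in\mathcal L(F,L)$ has an enumeration starting with $\sigma$, so $\operatorname{exc}(L',q)\le c$. Each finite subfamily is therefore $(c+1,N)$-fittable for some $N$.

*Sufficiency.* Fix $L$ and its tell-tale $F$, and list $\mathcal L(F,L)$ as $K_1,K_2,\dots$. Let $q^k$ witness that $\{K_1,\dots,K_k\}$ is $(c,N_k)$-fittable. Replace $q^k$ by its average with the uniform model. This changes $c$ to $c+1$ and makes every divergence finite.

Choose integers $M_k\ge N_k$ with $M_{k+1}\ge2M_k$. Put $q_m=q^k_m$ for $M_k<m\le M_{k+1}$, and let $q_m$ be uniform for $m\le M_1$. Suppose $k\ge i$ and $M_k<M\le M_{k+1}$. The total divergence of $K_i$ over lengths in $(M_i,M]$ is at most
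$$\sum_{j=i}^k\big((c+1)\min(M_{j+1},M)+N_j\big)\le3(c+2)M.$$
Shorter lengths contribute a constant. Hence one model has excess at most $3(c+2)$ on all of $\mathcal L(F,L)$.

Do this for each $L_i$ and its tell-tale $F_i$. At time $n$, output the model of the least $i\le n$ with $F_i\subseteq S_n\subseteq L_i$, or any model if there is no such $i$. This index converges to the least $i$ with $K\in\mathcal L(F_i,L_i)$. The generator is therefore stable and achieves excess $3(c+2)$. ∎

## 7 Concluding Remarks

Tell-tale conditions characterize the notions of breadth considered in [KMV24], and they also describe perplexity with arbitrarily small excess or with stable generators. For unrestricted generators and any fixed positive tolerance, no Borel condition gives even an approximate answer. Our construction uses automata of unbounded size, arranged in an intricate order under inclusion. It remains open to determine the best achievable excess for more structured classes, such as automatic families or erasing pattern languages.
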